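# The Optimal Speed of Incremental Gradient Training from Pairwise Gradient Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

CRAIG (Mirzasoleiman, Bilmes and Leskovec, 2020) reads a table of distances between the gradients of training examples, selects a weighted subset by facility location, and runs the incremental gradient (IG) method on it. We determine how fast IG can be made with such a table. Let $L_r$ be the optimal facility location cost with $r$ centers, and let
$$H(k)=\Big(\sum_{r\le k}(L_r/r)^{2/3}\Big)^{3/2}.$$
For $\beta$-smooth convex losses with a $\mu$-strongly convex average, we construct from the table a random sequence of $T$ examples and stepsizes that reaches distance $O\big(H(k)/(k\sqrt{\beta\mu})\big)$ from the optimum, where $k=\lceil T\mu/\beta\rceil$. For every Euclidean table whose distances are not dominated by outliers, we prove that this is optimal within a factor $O(\log^2 2k)$. The lower bound holds even against a selector that knows the losses and the optimum, and picks a new example and stepsize at every iteration. For equidistant groups of duplicates, the two bounds agree up to a constant. There the cost of an exact coreset is the $\ell_{2/3}$ quasi-norm of its weights, and CRAIG's use of the weights can lose a factor proportional to the size of the coreset.

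## 1. Introduction

Much of the cost of training a model is spent on gradients of examples that resemble one another. Data selection tries to turn this redundancy into speed. To judge a selection method, one needs to know how much speed the redundancy of a given data set can buy.

Consider a training set $V=\{1,\dots,n\}$ and the problem
$$w_*=\arg\min_w f(w),\qquad f(w)=\frac1n\sum_{i\in V}f_i(w).$$
Incremental gradient (IG) methods process one example at a time:
$$w_{t+1}=w_t-\alpha_t\nabla f_{i_t}(w_t).\tag{1}$$
Stochastic gradient descent (SGD), random reshuffling, importance sampling and training on a weighted subset all have this form.

Mirzasoleiman et al. (2020) describe redundancy by a table of bounds $\|\nabla f_i(w)-\nabla f_j(w)\|\le d_{ij}$. For several convex models, the table can be computed from the features before training. Their method, CRAIG, selects a subset $S$ with small facility location cost
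$$L(S)=\frac1n\sum_{i\in V}\min_{j\in S}d_{ij}.$$
It visits each element of $S$ once per epoch, with a stepsize proportional to the size of its cluster. They prove convergence to within $2L(S)/\mu$ of $w_*$ at the usual rate per epoch, and infer a speedup of $|V|/|S|$.

Finding the best possible use of the table raises three difficulties. First, the subset, the weights, the order and the stepsizes interact. Second, the answer must depend on the individual table, because a bound for the worst data set says nothing about a redundant one. Third, a lower bound has to cover selectors that update their subset during training and arrange for errors to cancel.

We show that, up to logarithmic factors, the answer is determined by CRAIG's own objective read at all subset sizes at once. We develop *Nested Stratification* (NEST), a schedule whose error after $T$ steps is of order
$$\frac{H(k)}{k\sqrt{\beta\mu}},\qquad k=\lceil T\mu/\beta\rceil$$
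(Theorem 2). We then take any Euclidean table satisfying a mild spread condition and construct losses, consistent with that table, on which no choice of examples and stepsizes in $[0,1/(2\mu)]$ does better by more than $O(\log^2 2k)$ (Theorem 3). For equidistant groups of duplicates we remove the logarithm (Theorem 4).

The room for improvement over CRAIG is polynomial. For data of intrinsic dimension $p>2$, a subset fixed from the table cannot guarantee error below order $T^{-1/p}$, while the optimal exponent is $1/2+1/p$. There are also data sets with an exact coreset of size about $n^{2/3}$ on which CRAIG is slower than the optimum by a factor of order $n^{2/3}$, and slower than reshuffling the full data.

## 2. Related Work

Lower bounds for shuffling methods were proved by Safran and Shamir (2020) and Rajput et al. (2020). Closest to ours is the bound of Cha et al. (2023) for arbitrary permutations with a constant stepsize. It gives an objective gap of $\Omega(\beta\sigma^2/(\mu^2T^2))$ when component gradients deviate from their mean by at most $\sigma$. On the algorithmic side, random reshuffling reaches squared distance $\tilde O(\beta n\sigma^2/(\mu^3T^2))$ for large $T$ (Mishchenko et al., 2020); see Liu (2026) for a recent comparison with SGD. GraB uses observed gradients to improve the order (Lu et al., 2022), and importance resampling repeats examples with large smoothness constants (Mishchenko et al., 2022). These bounds do not depend on the pairwise geometry of the data. Ours are stated for each table, and allow examples to be dropped, repeated and reweighted.

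Clusters have been used to stratify minibatches (Zhao and Zhang, 2014) and to share stored gradients (Hofmann et al., 2015; Allen-Zhu et al., 2016). Selectors that know the optimum appear in iterative machine teaching (Liu et al., 2017). Inane et al. (2026) prove statistical limits on data selection, whereas ours concern the number of optimization steps.

We borrow several ideas:

- NEST is in the spirit of stratified and nested randomized quadrature (Bakhvalov, 1959; Owen, 1995), where the exponent $1/2+1/p$ is classical.
- Our one-epoch inequality adapts that of Mishchenko et al. (2020).
- Turning fluctuations into drift through a discontinuous Hessian goes back to Rajput et al. (2020).
- The radii in Lemma 8, and their relation to facility location, are from Mettu and Plaxton (2003) and Bădoiu et al. (2005).
- Gluing embeddings across scales is a standard device (e.g., Krauthgamer et al., 2005).

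## 3. Nested Stratification for Incremental Gradient Descent (NEST)

We first fix the model and the quantity that governs it. We then describe one epoch of NEST and bound its gradient estimation error. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.1 The Facility Location Curve

A *table* is a pseudometric $(d_{ij})$ on $V$ that is not identically zero. It is *Euclidean* if $d_{ij}=\|x_i-x_j\|$ for some vectors $x_i$, as in the feature-based bounds used by CRAIG.

Fix $\beta$ and $\mu$ with $\kappa=\beta/\mu\ge4$. Losses $f_1,\dots,f_n$ on a Euclidean space are *admissible* if:

- each $f_i$ is convex with $\beta$-Lipschitz gradient;
- $f$ is $\mu$-strongly convex;
- $\|\nabla f_i(w)-\nabla f_j(w)\|\le d_{ij}$ for all $i,j,w$.

A *run* is any sequence (1) with $0\le\alpha_t\le1/(2\mu)$. This range contains the usual stable range $[0,2/\beta]$.

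Define
$$L_r=\min_{1\le|S|\le r}L(S),\qquad H(k)=\Big(\sum_{r=1}^k(L_r/r)^{2/3}\Big)^{3/2},\qquad R=\frac{L_1}{\sqrt{\beta\mu}}.$$
The function $H$ is nondecreasing, and $H(1)=L_1$. Since $L_r$ is nonincreasing, we have $H(k)\le6L_1\sqrt k$ and
$$\max_{r\le k}\sqrt r\,L_r\;\le\;H(k)\;\le\;(1+\ln k)^{3/2}\max_{r\le k}\sqrt r\,L_r.\tag{2}$$

### 3.2 The NEST Algorithm

An epoch has an integer budget $k\ge1$. It is described by a random piecewise constant function $i:[0,1)\to V$. Each maximal interval on which $i(\cdot)$ is constant becomes one step of (1), with stepsize equal to its length times $\bar\alpha=1/(3\beta)$.

**Clusters.** Let $q=\lfloor\log_{16}k\rfloor$. For $s=0,\dots,q$, choose a set $S_s$ with $|S_s|\le16^s$ and $L(S_s)\le6L_{16^s}$. Local search finds such sets in polynomial time (Arya et al., 2004).

Let $c_q(i)$ be the point of $S_q$ nearest to $i$. For $s<q$, let $c_s(i)$ be the point of $S_s$ nearest to $c_{s+1}(i)$. Ties are broken by index. The nonempty fibers of $c_s$ are the *clusters of level $s$*. They form a tree with root $V$, in which clusters at different levels count as different nodes. For a cluster $U$ of level $s$, set
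$$\gamma_U=\frac{|U|}n,\qquad b_U=\frac1n\sum_{i\in U}d_{i,c_s(i)}.$$
Let $B_s$ be the sum of $b_U$ over level $s$, and put $h_s=4^sB_s$ and $Q=\sum_s h_s^{2/3}$. Below, $0/0$ means $0$.

Each cluster $U$ receives an independent random *local schedule* $\pi_U$, defined on $[0,\gamma_U)$.

**Inner clusters.** Let $U$ have level $s<q$. For each child $U'$ of $U$, define
$$e_{U'}=\frac1{n|U|}\sum_{i\in U'}\sum_{j\in U}d_{ij},\qquad N_{U'}=1+\Big\lfloor\frac{16^se_{U'}}{B_s}\Big\rfloor,\qquad M_s=1+\Big\lfloor\frac{k\,h_s^{2/3}}{16^sQ}\Big\rfloor.$$
Give $U'$ a total of $N_{U'}$ arcs, each of length $\gamma_{U'}/(M_sN_{U'})$. Join the arcs of all the children into a circle, in uniformly random order. Start at a uniformly random point and travel $M_s$ times around the circle at unit speed. Let $\pi_U(t)$ be the child that owns the arc occupied at time $t$.

**Leaf clusters.** Let $U$ have level $q$ and center $o$. Consider the polytope of probability vectors $p$ on $U$ satisfying
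$$\sum_{i\in U}p_id_{io}=b_U/\gamma_U.$$
It contains the uniform vector. Its vertices have at most two nonzero entries, since there are only two equality constraints. Hence there is a random vertex whose mean is the uniform vector.

Cut $[0,\gamma_U)$ into $m_U=1+\lfloor kb_U/B_q\rfloor$ equal slots. Independently for each slot, draw such a vertex $p$, divide the slot between its examples in the proportions $p$, and apply a uniformly random cyclic shift within the slot. This defines $\pi_U(t)\in U$.

> **Algorithm 1: one epoch of NEST**
>
> **Input:** the table, $\beta$, and a budget $k$.
>
> 1. Build the clusters and draw their local schedules.
> 2. Define clocks by $t_V(u)=u$ and, for a child $U'$ of $U$, by $t_{U'}(u)=|\{t<t_U(u):\pi_U(t)=U'\}|$.
> 3. To find $i(u)$, start at $U=V$ and repeat $U\leftarrow\pi_U(t_U(u))$ until an example is reached.
>
> **Output:** the examples and stepsizes given by the constant intervals of $i(\cdot)$.

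The clock of a cluster runs exactly while one of its examples is in use. Each cluster balances its own children, and resumes where it stopped whenever an ancestor interrupts it.

### 3.3 Upper-bound on the Estimation Error

**Lemma 1.** *An epoch with budget $k$ has at most $27k$ steps, and $i(u)$ is uniform on $V$ for each $u$. If vectors $\xi_i$ have mean zero and satisfy $\|\xi_i-\xi_j\|\le d_{ij}$, then*
$$\mathbb E\Big\|\int_0^u\xi_{i(u')}\,du'\Big\|^2\le C\,\frac{H(k)^2}{k^2}\qquad\text{for all }u\in[0,1].$$

A coreset controls the accumulated gradient error at the end of an epoch. Lemma 1 also controls it during the epoch, where IG evaluates its gradients.

## 4. Convergence Rate Analysis

We give the rate of NEST and then show that it can hardly be improved. In this section $T\ge1$ is the number of steps and $k=\lceil T/\kappa\rceil$. The proofs are in the Appendix.

### 4.1 Convergence Rate of NEST

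The full method runs $\lceil7\kappa\rceil$ independent epochs with budget $1$, then as many with budget $2$, then with budget $4$, and so on.

**Theorem 2.** *For every table and every $T$, NEST gives a random sequence of at most $T$ examples and stepsizes that depends only on the table, $\beta$, $\mu$ and $T$. For all admissible losses and all $w_0$ with $\|w_0-w_*\|\le R$, its last iterate $\hat w$ satisfies*
$$\big(\mathbb E\|\hat w-w_*\|^2\big)^{1/2}\le C\,\frac{H(k)}{k\sqrt{\beta\mu}}.$$

A more distant starting point costs $O(\kappa\log(2\|w_0-w_*\|/R))$ additional steps. The proof uses the bounds $d_{ij}$ only at $w_*$.

### 4.2 Lower-bound for a Given Table

Call a table *spread* if at least one third of the pairs $(i,j)\in V^2$ have $d_{ij}\ge L_1/10$. This says that the average distance is not caused by a small set of outliers.

**Theorem 3.** *For every spread Euclidean table and every $T$, there are admissible losses in dimension at most $n$, and a point $w_0$ with $\|w_0-w_*\|=R$, with the following property. For every run of at most $T$ steps, every convex combination $\hat w$ of its iterates satisfies*
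$$\|\hat w-w_*\|\;\ge\;\frac{c}{k\sqrt{\beta\mu}}\max_{r\le k}\frac{\sqrt r\,L_r}{\sqrt{\log2r}}\;\ge\;\frac{c}{\log^2 2k}\cdot\frac{H(k)}{k\sqrt{\beta\mu}}.$$
*Moreover:*

*(i) if the table comes from points in $\mathbb R^p$, then $\sqrt{\log2r}$ can be replaced by a constant depending only on $p$;*

*(ii) for an arbitrary spread table, the bounds hold after division by $C\log n$.*

The losses are fixed before the run is chosen. The theorem therefore covers adaptive and randomized selectors with unlimited computation and full knowledge of $w_*$. In the worst case over losses consistent with the table, these advantages are worth at most a polylogarithmic factor.

The hard objective is a narrow funnel with the optimum at its tip. Gradient noise throws the iterate against the wall, and the wall pushes it away from the tip. A run can make progress only if its noise cancels. We limit cancellation by building the noise from nonnegative, nearly orthogonal bumps whose sizes come from facility location.

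### 4.3 Lower-bound for Exact Coresets

Suppose that $V$ consists of $m$ groups of duplicates with relative sizes $\gamma_1\ge\dots\ge\gamma_m$. Distances are $0$ within a group and $\sigma$ between groups. One example from each group, with weights $\gamma$, is a coreset with no gradient error. Write $\|\gamma\|_{2/3}=(\sum_j\gamma_j^{2/3})^{3/2}$.

**Theorem 4.** *If $\gamma_1\le2/3$, there are admissible losses and a point $w_0$ with $\|w_0-w_*\|=R$ such that the following hold for every $T$, every run of at most $T$ steps, and every convex combination $\hat w$ of its iterates.*

*(i) $\|\hat w-w_*\|\ge cH(k)/(k\sqrt{\beta\mu})$.*

*(ii) If $k\ge m$, then $c\sigma\|\gamma\|_{2/3}\le H(k)\le C\sigma\|\gamma\|_{2/3}$.*

*(iii) If $k\ge m$ and the run consists of epochs that visit each group once, in any order and with any allowed stepsizes, then $\|\hat w-w_*\|\ge c\sigma m\|\gamma\|_2/(k\sqrt{\beta\mu})$.*

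Theorem 2 is thus tight up to a constant for all these weight vectors and all $T$. In particular, the exponent $2/3$ in $H$ is necessary. The equality case of Hölder's inequality in the proof corresponds to visiting group $j$ with frequency proportional to $\gamma_j^{2/3}$ and stepsize proportional to $\gamma_j^{1/3}$. CRAIG uses equal frequencies and stepsizes proportional to $\gamma_j$, so it falls under (iii).

## 5. Examples

**Data of intrinsic dimension $p$.** Let a spread Euclidean table have $L_r\asymp r^{-1/p}$ for $r\le T$, and regard $p,\beta,\mu$ as fixed. By Theorems 2 and 3, the optimal error is
$$T^{-\min\{1,\;1/2+1/p\}}$$
up to logarithmic factors. If the features lie in $\mathbb R^p$ and $p\ne2$, the bounds agree up to constants.

In comparison, suppose a method fixes a subset $S$ from the table and sees only the losses in $S$. Take $w_0=0$ and the two admissible families
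$$f_i^\pm(w)=\frac\mu2w^2\pm\lambda w\min_{j\in S}d_{ij},\qquad 0<\lambda\le1.$$
They agree on $S$ and have minimizers $\mp\lambda L(S)/\mu$. For a suitable $\lambda$, the method errs by at least $\min\{R,L(S)/\mu\}$ on one of them. With $|S|\le T$, this is $\Omega(T^{-1/p})$.

**An exact coreset can slow training down.** Take about $n^{2/3}$ singletons, and split the remaining examples into two equal groups. Then $\|\gamma\|_{2/3}\asymp1$ and $m\|\gamma\|_2\asymp n^{2/3}$. The worst-case number of steps needed to reach a small distance $\delta$ is $\sigma\sqrt\kappa/(\mu\delta)$ times the following factor.

| Method | Factor | Source |
|---|---|---|
| CRAIG on the exact coreset | $\Omega(n^{2/3})$ | Theorem 4(iii) |
| Random reshuffling on all of $V$ | $\tilde O(n^{1/2})$ | Mishchenko et al. (2020) |
| NEST, and the best possible run | $\Theta(1)$ | Theorems 2 and 4 |

**Equal groups.** For $m\ge2$ equal groups, $H(k)\asymp\sigma\sqrt{\min\{k,m\}}$. At high accuracy, the optimal number of steps is proportional to $\sqrt m$. Passing from $|V|$ distinct examples to an exact coreset $S$ therefore saves a factor of order $\sqrt{|V|/|S|}$, the square root of the saving per epoch.

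## 6. Conclusion

The facility location curve of a spread Euclidean table determines, up to logarithmic factors, the best worst-case convergence that selection, ordering and reweighting can give IG. A schedule drawn before training attains it. For equidistant groups the characterization is tight up to a constant.

The lower bounds concern updates of the form (1) with stepsizes in $[0,1/(2\mu)]$. They do not cover momentum or methods that store gradients, such as SAGA and SVRG. The hard losses may need dimension $n$ and have a discontinuous Hessian, so a particular model such as logistic regression may allow faster rates. We count gradient steps and not preprocessing time. Closing the logarithmic gap for every table, and treating tables that are not spread, remain open.

## References

Allen-Zhu, Z., Yuan, Y., and Sridharan, K. Exploiting the structure: Stochastic gradient methods using raw clusters. *NeurIPS*, 2016.

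Arya, V., Garg, N., Khandekar, R., Meyerson, A., Munagala, K., and Pandit, V. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 2004.

Bădoiu, M., Czumaj, A., Indyk, P., and Sohler, C. Facility location in sublinear time. *ICALP*, 2005.

Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.

Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 1985.

Cha, J., Lee, J., and Yun, C. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Garsia, A. M. *Topics in Almost Everywhere Convergence*. Markham, 1970.

Hofmann, T., Lucchi, A., Lacoste-Julien, S., and McWilliams, B. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.

Inane, A. M., Haghifam, M., Dziugaite, G. K., and Mitliagkas, I. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

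Krauthgamer, R., Lee, J. R., Mendel, M., and Naor, A. Measured descent: A new embedding method for finite metrics. *GAFA*, 2005.

Liu, W., Dai, B., Humayun, A., Tay, C., Yu, C., Smith, L. B., Rehg, J. M., and Song, L. Iterative machine teaching. *ICML*, 2017.

Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026.

Lu, Y., Guo, W., and De Sa, C. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

Mettu, R. R. and Plaxton, C. G. The online median problem. *SIAM J. Comput.*, 2003.

Mirzasoleiman, B., Bilmes, J., and Leskovec, J. Coresets for data-efficient training of machine learning models. *ICML*, 2020. arXiv:1906.01827.

Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

Mishchenko, K., Khaled, A., and Richtárik, P. Proximal and federated random reshuffling. *ICML*, 2022.

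Owen, A. B. Randomly permuted (t,m,s)-nets and (t,s)-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 1995.

Rajput, S., Gupta, A., and Papailiopoulos, D. Closing the convergence gap of SGD without replacement. *ICML*, 2020.

Safran, I. and Shamir, O. How good is SGD with random shuffling? *COLT*, 2020.

Zhao, P. and Zhang, T. Accelerating minibatch stochastic gradient descent using stratified sampling. arXiv:1405.3080, 2014.

## Appendix A. Convergence Rate Analysis of NEST

### A.1 Proof of Lemma 1

**Cost of the hierarchy.** For $s<q$, the triangle inequality gives
$$d_{i,c_s(i)}\le2d_{i,c_{s+1}(i)}+\min_{j\in S_s}d_{ij}.$$
Hence $h_s\le\frac12h_{s+1}+6\cdot4^sL_{16^s}$ for all $s\le q$, with $h_{q+1}=0$. Raising to the subadditive power $2/3$ and summing, we get
$$Q\le C\sum_{s\le q}(4^sL_{16^s})^{2/3}\le CH(k)^{2/3}.\tag{3}$$
The last inequality holds because the terms of $H(k)^{2/3}$ with $16^{s-1}<r\le16^s$ sum to at least $\frac{15}{16}(4^sL_{16^s})^{2/3}$.

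**Number of steps.** Passing through the center of $U$ shows that the numbers $e_{U'}$ over its children sum to at most $2b_U$. The circles at level $s$ therefore have at most $16^{s+1}+2\cdot16^s=18\cdot16^s$ arcs in total. The leaves have at most $2k$ slots, each with at most three constant pieces.

Charge each change of $i(\cdot)$ to the deepest cluster containing both the old and the new example. That cluster's local schedule switches at this moment, and its clock runs on both sides of it. So no local switch is charged twice, and the number of steps is at most
$$1+\sum_{s<q}18\cdot16^sM_s+6k\le1+18(k/15+k)+6k\le27k.$$

**Orthogonal decomposition.** For each fixed $t$, the random shifts ensure that $\pi_U(t)=U'$ with probability $\gamma_{U'}/\gamma_U$ at an inner cluster, and that $\pi_U(t)$ is uniform on $U$ at a leaf. The clock $t_U(u)$ depends only on the schedules of strict ancestors of $U$. Hence $i(u)$ is uniform on $V$.

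Let $\bar\xi_U$ be the mean of $\xi$ over $U$, and let $\bar\xi_i=\xi_i$ for an example $i$. Define
$$E_U(t)=\int_0^t\big(\bar\xi_{\pi_U(t')}-\bar\xi_U\big)\,dt'.$$
Then $\mathbb E E_U(t)=0$ for each fixed $t$. Telescoping from the root to $i(u')$ gives
$$\int_0^u\xi_{i(u')}\,du'=\sum_UE_U(t_U(u)).$$
These terms are orthogonal in $L^2$. Indeed, take two distinct clusters and let $U$ be one of maximal level among them. Condition on every schedule except $\pi_U$. The other cluster's term and the clock $t_U(u)$ are then fixed, and the term of $U$ has mean zero. It remains to bound $\sum_U\sup_t\mathbb E\|E_U(t)\|^2$.

**Inner clusters.** We use a maximal inequality of the type proved by Garsia (1970). If $y_1,\dots,y_N$ sum to zero and $Y_j$ are their partial sums in uniformly random order, then
$$\mathbb E\max_j\|Y_j\|^2\le16\sum_l\|y_l\|^2.\tag{4}$$
For $N=1$ this is trivial. Otherwise $Y_j/(N-j)$, $j<N$, is a martingale, and
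$$\mathbb E\|Y_j\|^2=\frac{j(N-j)}{N(N-1)}\sum_l\|y_l\|^2\le\frac12\sum_l\|y_l\|^2.$$
Doob's inequality bounds the expected maximum over $j\le N/2$ by $8\sum_l\|y_l\|^2$. Reversing the order handles the other half.

Apply (4) to the arcs of $U$. An arc of $U'$ contributes the vector $\gamma_{U'}(\bar\xi_{U'}-\bar\xi_U)/(M_sN_{U'})$, of norm at most $e_{U'}/(M_sN_{U'})$. These vectors sum to zero, and $E_U(t)$ is the difference of two points on the closed polygon they form. A level $s<q$ with $B_s>0$ thus contributes at most
$$\frac{64}{M_s^2}\sum_{U'}\frac{e_{U'}^2}{N_{U'}}\le\frac{128B_s^2}{16^sM_s^2}\le\frac{128\,Q^2h_s^{2/3}}{k^2},$$
where the sum is over clusters of level $s+1$. A level with $B_s=0$ contributes nothing.

**Leaf clusters.** Let $U$ be a leaf with center $o$. The integral of $\xi_{\pi_U(t)}-\xi_o$ over any fixed part of a slot has norm at most $b_U/m_U$, by the constraint defining the polytope. Subtracting its mean gives that part's contribution to $E_U$. Slots are independent, so $\mathbb E\|E_U(t)\|^2\le b_U^2/m_U$. Since $k<16^{q+1}$, the leaves contribute at most
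$$B_q^2/k\le16h_q^2/k^2\le16Q^3/k^2.$$
The total is at most $144Q^3/k^2$, and (3) completes the proof. ∎

### A.2 Proof of Theorem 2

Consider one epoch with budget $k'$ and iterates $w=w_0,\dots,w_N=w^+$. Put
$$\xi_i=\nabla f_i(w_*),\qquad\Delta_t=\nabla f_{i_t}(w_t)-\xi_{i_t},\qquad G=\sum_t\alpha_t\|\Delta_t\|^2.$$
Let $P(u)$ be the integral in Lemma 1, let $P_t$ be its value at the start of step $t$, and let $P_N=P(1)$. Since $\sum_t\alpha_t=\bar\alpha$, Cauchy–Schwarz gives
$$\|w_t-w\|^2\le2\bar\alpha^2\|P_t\|^2+2\bar\alpha G.\tag{5}$$
For $i=i_t$, smoothness and convexity give
$$f_i(w)\le f_i(w_t)+\langle\nabla f_i(w_t),w-w_t\rangle+\tfrac\beta2\|w-w_t\|^2,$$
$$f_i(w_*)\ge f_i(w_t)+\langle\nabla f_i(w_t),w_*-w_t\rangle+\tfrac1{2\beta}\|\Delta_t\|^2.$$
Their difference bounds $\langle\nabla f_i(w_t),w-w_*\rangle$ from below. Insert this bound and (5) into
$$\|w^+-w_*\|^2=\|w-w_*\|^2-2\sum_t\alpha_t\langle\nabla f_{i_t}(w_t),w-w_*\rangle+\|w^+-w\|^2.$$
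The coefficient of $G$ is $-1/\beta+2\beta\bar\alpha^2+2\bar\alpha=-1/(9\beta)$. Dropping that term leaves
$$\|w^+-w_*\|^2\le\|w-w_*\|^2-2\sum_t\alpha_t\big(f_{i_t}(w)-f_{i_t}(w_*)\big)+2\beta\bar\alpha^2\sum_t\alpha_t\|P_t\|^2+2\bar\alpha^2\|P_N\|^2.$$

Because $i(u)$ is uniform, the second term has expectation
$$-2\bar\alpha\big(f(w)-f(w_*)\big)\le-\bar\alpha\mu\|w-w_*\|^2.$$
For any vectors $a$ and $v$ we have $\int_0^1\|a+uv\|^2du\ge\|a\|^2/4$. Hence $\sum_t\alpha_t\|P_t\|^2\le4\bar\alpha\int_0^1\|P(u)\|^2du$. Lemma 1 now gives
$$\mathbb E\|w^+-w_*\|^2\le\Big(1-\frac1{3\kappa}\Big)\|w-w_*\|^2+\frac{CH(k')^2}{\beta^2k'^2}.\tag{6}$$

Let $D_j$ be the mean squared distance after the $\lceil7\kappa\rceil$ epochs with budget $2^j$. Since $e^{-7/3}<1/8$,
$$D_j\le\frac{D_{j-1}}8+\frac{CH(2^j)^2}{4^j\beta\mu},\qquad D_{-1}\le R^2=\frac{H(1)^2}{\beta\mu}.$$
As $H$ is nondecreasing, induction gives $D_J\le CH(2^J)^2/(4^J\beta\mu)$. These epochs use at most $432\kappa2^J$ steps in total.

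Take the largest $J\ge0$ with $432\kappa2^J\le T$. Then $2^J\le k\le864\cdot2^J$, and the theorem follows. If there is no such $J$, then $k\le432$ and $w_0$ already satisfies the bound. For a more distant start, first iterate (6) with $k'=1$. ∎

## Appendix B. Lower-bounds

### B.1 From Runs to Walks

Let $v_1,\dots,v_n$ be vectors in a Hilbert space. A *$k$-walk* is a sequence $(j_t,a_t)_{0\le t<N}$ with $j_t\in V$, $a_t\ge0$ and $\sum_ta_t=1$, such that
$$N\le60k\qquad\text{or}\qquad\max_ta_t\ge1/4.$$
Its positions are $z_t=\sum_{u<t}a_uv_{j_u}$. Its *width* is
$$\max\Big\{\|z_N\|,\ \sum_ta_t\|z_t\|\Big\}.$$

**Lemma 5.** *Suppose the $v_i$ have mean zero and $\|v_i-v_j\|\le d_{ij}$. There are admissible losses in dimension at most $n$, and a point $w_0$ with $\|w_0-w_*\|=R$, with the following property. Let $\hat w$ be a convex combination of the iterates of a run of at most $T$ steps, and let $k=\lceil T/\kappa\rceil$. Then either $\|\hat w-w_*\|\ge R/8$, or some consecutive steps of the run, with their stepsizes rescaled, form a $k$-walk of width at most $C\sqrt{\beta\mu}\,\|\hat w-w_*\|$.*

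*Proof.* Divide the losses, the table and the $v_i$ by $\beta$, and multiply the stepsizes by $\beta$. We may then assume that $\beta=1$, $\mu=1/\kappa$ and $\alpha_t\le\kappa/2$. Put $\theta=\sqrt\mu$.

**The losses.** Write $w=(x,y)$, where $x$ lies in the span of the $v_i$ and $y\in\mathbb R$. Let $\mathcal K$ be the convex cone $\{\|x\|\le\theta y\}$, and define
$$f_i(w)=\frac\mu2\|w\|^2+\frac{1+\mu}4\operatorname{dist}(w,\mathcal K)^2-\langle v_i,x\rangle,\qquad w_0=(0,R).$$
Half the squared distance to a closed convex set is convex with $1$-Lipschitz gradient. So each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+(1+\mu)/2\le1$. The losses are admissible, and $w_*=0$.

For $y>0$, the middle term equals $\frac14(\|x\|-\theta y)_+^2$. With $u_t=(\|x_t\|-\theta y_t)_+$, a run therefore satisfies
$$y_{t+1}=(1-\mu\alpha_t)y_t+\tfrac12\theta\alpha_tu_t,\qquad x_{t+1}=x_t+\alpha_t(v_{i_t}-g_t),\tag{7}$$
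where $\|g_t\|\le\mu\|x_t\|+u_t/2\le\|x_t\|$. By induction, $y_{t+1}\ge y_t/2>0$ at every step.

**Progress forces $x$ to be small on average.** Let $t_+$ minimize $y_t$, and set $Y=8y_{t_+}$. Then $\|\hat w\|\ge Y/8$, so we may assume that $Y<R$.

Let $t_--1$ be the last index before $t_+$ at which $y_t>Y$. Then $y_{t_-}>Y/2=4y_{t_+}$, and $y_t\le Y$ for $t_-\le t\le t_+$. From now on we consider only the steps $t_-\le t<t_+$. Call $\alpha_t$ the *length* of step $t$, and let $\tau$ be their total length.

Since $1-s\ge4^{-s}$ on $[0,1/2]$, we have $y_{t_+}\ge4^{-\mu\tau}y_{t_-}$. Hence $\tau\ge\kappa$. Summing the first equation in (7) gives $\frac\theta2\sum_t\alpha_tu_t\le\mu Y\tau$. Together with $\|x_t\|\le u_t+\theta Y$, this yields
$$\sum_t\alpha_t\|x_t\|\le\nu\tau,\qquad\nu=3\theta Y.$$

**Choosing a block.** Call step $t$ *good* if $\|x_t\|\le64\nu$, and *bad* otherwise. Bad steps have total length at most $\tau/64$.

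Start a block at the first good step. End it just before the first good step that starts at least one unit of length later, and start the next block with that step. Continue while this is possible, and discard the final unfinished block. The good steps of the discarded block have total length at most $1+\kappa/2\le3\tau/4$. The completed blocks therefore have total length at least $\tau/4-\tau/64\ge\tau/5$.

Choose a completed block with probability proportional to its length $\ell\ge1$. Consider three conditions:

1. its bad steps have total length at most $\ell/2$;
2. $\sum\alpha_t\|x_t\|\le15\nu\ell$ over the block;
3. it has at most $15k\ell$ steps.

By Markov's inequality and $T\le k\tau$, they fail with probabilities at most $10/64$, $1/3$ and $1/3$. So some block satisfies all three. Set $a_t=\alpha_t/\ell$ on this block.

If every $a_t<1/4$, the good steps of the block have total length at most $1+\ell/4$. Condition 1 then gives $\ell\le4$, and condition 3 gives $N\le60k$. Hence the block is a $k$-walk in every case.

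By (7), $\ell z_t$ equals $x_t$ minus the initial $x$ of the block, plus a partial sum of the vectors $\alpha_ug_u$. Therefore
$$\|z_t\|\le\|x_t\|+64\nu+15\nu.$$
The block ends at the start of a good step, so $\|z_N\|\le143\nu$. Condition 2 gives $\sum_ta_t\|z_t\|\le94\nu$. Finally, $\nu\le24\theta\|\hat w\|$. ∎

### B.2 Two Inequalities for Walks

**Lemma 6.** *There are absolute constants $c_1,C_1>0$ with the following property. If $\eta/60\le\|v_i\|\le2\eta$ for all $i$, and a $k$-walk has width at most $\omega\le c_1\eta$, then*
$$N\le60k\qquad\text{and}\qquad\frac1{60k}\le\sum_ta_t^2\le\frac{C_1\omega}\eta.$$

*Proof.* Expand
$$\|z_N\|^2=\sum_t\big(2a_t\langle z_t,v_{j_t}\rangle+a_t^2\|v_{j_t}\|^2\big).$$
This gives $(\eta/60)^2\sum_ta_t^2\le\omega^2+4\eta\omega\le5\eta\omega$. For small $c_1$, it forces $\max_ta_t<1/4$, so $N\le60k$. Cauchy–Schwarz gives $\sum_ta_t^2\ge1/N$. ∎

The next inequality says that nonnegative vectors with a small mean cannot be made to cancel quickly.

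**Lemma 7.** *Let $\phi_i$ be nonnegative functions in an $L^2$ space, with mean $\bar\phi$. If a walk for $v_i=\phi_i-\bar\phi$ has width at most $\omega$, then*
$$\frac14\sum_ta_t^2\|\phi_{j_t}\|^2\le\frac{\omega^2}2+\omega\|\bar\phi\|+\frac{\|\bar\phi\|^2}2\sum_ta_t^2.$$

*Proof.* The function $F(s)=s|s|/2$ has derivative $|s|$. For real $s$ and $g,h\ge0$,
$$F(s-g)\ge F(s)-|s|g-g^2/2,\qquad F(s+h)\ge F(s)+h^2/4.$$
Put $\Phi(z)=\int F(z)$. Apply the two inequalities pointwise, first subtracting $a_t\bar\phi$ from $z_t$ and then adding $a_t\phi_{j_t}$. This gives
$$\Phi(z_{t+1})-\Phi(z_t)\ge\tfrac14a_t^2\|\phi_{j_t}\|^2-a_t\|z_t\|\|\bar\phi\|-\tfrac12a_t^2\|\bar\phi\|^2.$$
Sum over $t$, and use $\Phi(z_0)=0$ and $\Phi(z_N)\le\omega^2/2$. ∎

### B.3 From Facility Location to Nonnegative Vectors

Let $d_{ij}=\|x_i-x_j\|$ with $x_i\in\mathbb R^p$. Let $G_\ell(x)\in L^2(\mathbb R^p)$ be the square root of the density of $N(x,\ell^2I)$. It is a nonnegative unit vector, and
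$$\langle G_\ell(x_i),G_\ell(x_j)\rangle=e^{-d_{ij}^2/(8\ell^2)},\qquad\|G_\ell(x_i)-G_\ell(x_j)\|\le\frac{d_{ij}}{2\ell}.\tag{8}$$

**Lemma 8.** *Let the table be Euclidean, $r\ge2$ and $L_r>0$. There are nonnegative functions $\phi_i$ in an $L^2$ space with $\|\phi_i-\phi_j\|\le d_{ij}$ such that*
$$b:=\frac1n\sum_i\|\phi_i\|\ge\frac{cL_r}{\sqrt{\log2r}},\qquad\|\bar\phi\|\le\frac{2b}{\sqrt r}.$$

*Proof.* **Radii.** For $\lambda>0$, define $\rho_i>0$ by
$$\frac1n\sum_j(\rho_i-d_{ij})_+=\lambda.$$
These radii are continuous in $\lambda$, and the triangle inequality gives $|\rho_i-\rho_j|\le d_{ij}$. Let $\bar\rho$ be their mean.

Scan the points by increasing radius, and add $i$ to a set $S$ if no point already in $S$ is within distance $2\rho_i$. Then $L(S)\le2\bar\rho$, and the balls of radius $\rho_i$ around the points of $S$ are disjoint. Since $(\rho_i-d_{ij})_+\le\rho_j$, summing the defining equation over $i\in S$ gives $\lambda|S|\le\bar\rho$.

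As $\lambda\to\infty$, we have $\bar\rho/\lambda\to1<r$. For small $\lambda$, we have $L(S)\le2\bar\rho\le2n\lambda<L_r$, so $\bar\rho/\lambda\ge|S|>r$. We can therefore fix $\lambda$ with $\bar\rho=r\lambda$. For this value $|S|\le r$, and so
$$\bar\rho\ge L_r/2.$$

**Bumps.** Put $A=\sqrt{32\ln r}\ge4$ and $\chi_\rho(\ell)=(\min\{2\ell-\rho,\ \rho-\ell\})_+$. On $(0,\infty)\times\mathbb R^p$, with measure $d\ell/\ell$ times Lebesgue measure, define
$$\phi_i(\ell,\cdot)=A^{-1}\chi_{\rho_i}(\ell)\,G_{\ell/A}(x_i).$$
The function $\chi_\rho$ is supported on $[\rho/2,\rho]$, which has measure $\ln2$. It is at most $\ell/2$, and it is $1$-Lipschitz in $\rho$. By (8),
$$\|\phi_i-\phi_j\|\le\frac{\sqrt{2\ln2}}A|\rho_i-\rho_j|+\frac{\sqrt{\ln2}}4d_{ij}\le d_{ij}.$$
Scaling shows that $\|\phi_i\|=c_0\rho_i/A$ for an absolute constant $c_0>0$. So $b=c_0\bar\rho/A$, which proves the lower bound on $b$.

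**The mean.** Fix $i$. If $d_{ij}\ge\rho_i/2$, then on the support of $\chi_{\rho_i}$ the Gaussian inner product is at most $e^{-A^2/32}=1/r$. By Cauchy–Schwarz, $\langle\phi_i,\phi_j\rangle\le\|\phi_i\|\|\phi_j\|/r$.

If $d_{ij}<\rho_i/2$, then $\rho_j\le3(\rho_i-d_{ij})$. The sum of $\rho_j/n$ over these $j$ is thus at most $3\lambda=3\bar\rho/r$, so the sum of $\|\phi_j\|/n$ is at most $3b/r$.

The two cases together give $\langle\phi_i,\bar\phi\rangle\le4b\|\phi_i\|/r$. Averaging over $i$ gives $\|\bar\phi\|^2\le4b^2/r$. ∎

### B.4 Proof of Theorem 3

Put $\eta=L_1/10$ and $\psi_i=\eta G_\eta(x_i)$. By (8), $\|\psi_i-\psi_j\|\le d_{ij}$. At least a third of the pairs are at distance $\eta$ or more, so
$$\|\bar\psi\|^2\le\eta^2\big(\tfrac23+\tfrac13e^{-1/8}\big)\le(59\eta/60)^2.$$
Lemma 6 therefore applies to the vectors $\psi_i-\bar\psi$.

Let $r\le k$ attain the maximum in the theorem. If $r=1$, take $v_i=\psi_i-\bar\psi$. By Lemma 6, every $k$-walk has width at least $c\eta/k$, and Lemma 5 gives the first inequality.

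If $r\ge2$, take $\phi_i$ and $b$ from Lemma 8 and form the direct sum
$$v_i=\tfrac12\big(\psi_i-\bar\psi,\ \ \phi_i-\bar\phi,\ \ \|\phi_i\|-b\big).$$
These vectors have mean zero and satisfy $\|v_i-v_j\|\le d_{ij}$. Consider a $k$-walk and write its width as $\omega/2$. With respect to each of the three components in parentheses, it has width at most $\omega$. We claim that
$$\omega\ge c\min\{\eta,b\}\frac{\sqrt r}k.\tag{9}$$

Since $\sqrt r\le k$, we may assume that $\omega\le c_1\eta$ and $\omega\le b/2$. Lemma 6, applied to the first component, gives $N\le60k$ and $\sum_ta_t^2\le C_1\omega/\eta$.

The endpoint of the third component gives $\sum_ta_t\|\phi_{j_t}\|\ge b-\omega\ge b/2$. By Cauchy–Schwarz,
$$\sum_ta_t^2\|\phi_{j_t}\|^2\ge\frac{b^2}{240k}.$$
Lemma 7, applied to the second component, now gives
$$\frac{b^2}{960k}\le\frac{\omega^2}2+\frac{2b\omega}{\sqrt r}+\frac{2C_1b^2\omega}{r\eta}.$$
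One of the three terms on the right is at least a third of the left side. Hence
$$\omega\ge c\min\Big\{\frac b{\sqrt k},\ \frac{b\sqrt r}k,\ \frac{r\eta}k\Big\},$$
which implies (9) because $r\le k$.

We have $\min\{\eta,b\}\ge cL_r/\sqrt{\log2r}$, so Lemma 5 gives the first inequality of the theorem. Its alternative $\|\hat w-w_*\|\ge R/8$ also suffices, because $\sqrt rL_r/k\le L_1$. The second inequality follows from (2).

For (i), replace $G_\ell(x)$ in Lemma 8 by $\ell^{-p/2}g((\cdot-x)/\ell)$, where $g\ge0$ is smooth, supported in the unit ball, and of unit $L^2$ norm. This is $C_p/\ell$-Lipschitz as a function of $x$. With $A=4$, the functions $\phi_i$ and $\phi_j$ are orthogonal whenever $d_{ij}\ge\rho_i/2$. Dividing all the $\phi_i$ by a constant depending on $p$ restores the Lipschitz bound, and the rest of the proof is unchanged.

For (ii), we use the theorem of Bourgain (1985): every $n$-point table admits a Euclidean table $d'$ with $d_{ij}/(C\log n)\le d'_{ij}\le d_{ij}$. Construct the $v_i$ for $d'$, using $\eta=L_1/(10C\log n)$. The lower bounds on $\eta$ and $b$ each lose at most a factor $C\log n$. Then apply Lemma 5 to the original table. ∎

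### B.5 Proof of Theorem 4

By scaling, assume that $\sigma=\sqrt2$. Set $\gamma_j=0$ for $j>m$, so that $L_r=\sigma\sum_{j>r}\gamma_j$ and $L_1\ge\sigma/3$. Put
$$K=60k,\qquad\Gamma=\sum_{j\le K}\gamma_j^{2/3},\qquad B=\sum_{j>K}\gamma_j.$$

**The value of $H$.** For $r\le K$, grouping the tail into dyadic ranges gives
$$L_r/\sigma\le B+\sum_{l\ge0:\ 2^lr\le K}2^lr\,\gamma_{2^lr}.$$
By monotonicity, $\sum_{r:\,2^lr\le K}\gamma_{2^lr}^{2/3}\le2^{-l}\Gamma$. Divide the display by $r$, raise it to the power $2/3$, and sum over $r\le K$. Since $\sum_l2^{-l/3}$ converges,
$$H(k)^{2/3}\le C\big(\Gamma+K^{1/3}B^{2/3}\big).\tag{10}$$
If $k\ge m$, then $B=0$, and this is the upper bound in (ii). The lower bound in (ii) follows from $L_r/r\ge\sigma\gamma_{2r}\ge\sigma\gamma_{2r+1}$ and $L_1\ge\sigma\gamma_1/2$.

**The walks.** Give every example in group $j$ the vector $\mathbf e_j-\gamma\in\mathbb R^m$, and use the losses of Lemma 5. These vectors have mean zero, realize the table, and have norms in $[1/3,\sqrt2]$. Lemma 6 applies with $\eta=1$.

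Consider a $k$-walk of width $\omega$. The quantity $H(k)/k$ is bounded by an absolute constant, as is $m\|\gamma\|_2/k$ when $k\ge m$. So the case $\omega>c_1$ and the first alternative of Lemma 5 are immediate. Assume that $\omega\le c_1$. Then $N\le K$ and $\sum_ta_t^2\le C_1\omega$.

Interpolate the positions linearly to a path $z(u)$, $0\le u\le1$, spending time $a_t$ on step $t$. Then
$$\int_0^1\|z(u)\|\,du\le\omega+\sum_ta_t^2\le C\omega.$$
By Markov's inequality, $\|z(u)\|\le C\omega$ on a set $\mathcal G$ of measure at least $1/2$.

Suppose group $j\le m$ is visited $n_j$ times, and put $\nu_j=2n_j+1$. The $j$th coordinate of $z(u)$ has at most $\nu_j$ linear pieces. Each slope is $1-\gamma_j$ or $-\gamma_j$, and so has absolute value at least $\gamma_j/2$. The coordinate therefore lies within $\gamma_j/(16\nu_j)$ of zero on a set of measure at most $1/4$, which is at most half of $\mathcal G$. Averaging $\|z(u)\|^2$ over $\mathcal G$ gives
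$$\sum_{j\le m}\frac{\gamma_j^2}{\nu_j^2}\le C\omega^2.\tag{11}$$

**Proof of (i).** The numbers $\nu_j$ with $j\le\min\{K,m\}$ sum to at most $3K$. Hölder's inequality and (11) give
$$\Gamma\le\Big(\sum_j\gamma_j^2/\nu_j^2\Big)^{1/3}(3K)^{2/3}\le C(K\omega)^{2/3}.$$
At most $K$ groups are visited. The corresponding coordinates of $z(1)$ sum to the total weight of the unvisited groups, which is at least $B$. Hence $B\le\sqrt K\,\omega$. Inserting both bounds into (10) gives $\omega\ge cH(k)/k$, and Lemma 5 proves (i).

**Proof of (iii).** The walk supplied by Lemma 5 consists of consecutive steps of the run. If every epoch visits each group once, then $n_j\le K/m+2$. Since $K/m\ge60$, this gives $\nu_j\le3K/m$. By (11), $\omega\ge cm\|\gamma\|_2/k$, and Lemma 5 proves (iii). ∎
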